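\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\defterm}{\textbf}
\newcommand{\var}{\mathrm{var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Sharp Inconsistency Rates for\\ Relational Dependency Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Inconsistency Rates for Relational Dependency Networks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A relational dependency network (RDN) specifies a conditional distribution for each fact in a database. It is consistent if one joint distribution has all these conditionals. Schulte et al.\ compute an RDN from a template Bayesian network, and argue that it is inconsistent as soon as an edge joins nodes with different population variables. We determine how large the inconsistency is. For templates without repeated functors and almost all parameters, we give the exact condition for consistency, which corrects theirs. We then consider the least conditional log-likelihood that the RDN must lose, whatever distribution generates the data. For populations of size at least $n$ this loss is $O(n^{-d})$, where the integer $d$ is read off the template graph. A matching lower bound holds under explicit conditions. For a class of templates that covers all schemas with binary relationships, it shows that $d$ is optimal for every structure, and we also find the worst-case distance to a consistent model up to constant factors. For the usual autocorrelation model, the loss does not tend to zero.
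\end{abstract}

\section{Introduction}
Dependency networks \cite{Heckerman2000} and their relational extension \cite{Neville2007} describe a domain by giving the distribution of each variable conditional on all the others. Schulte, Qian, Kirkpatrick, Yin and Sun \cite{Schulte} obtain these conditionals in closed form from a template Bayesian network (BN). Their consistency characterization states that no joint distribution has these conditionals if some edge joins nodes with different population variables. The argument exhibits two ground nodes and one query at which an odds-ratio identity fails. It leaves open whether the failure is large, and whether it affects typical queries.

We answer both questions by comparing the RDN with all joint distributions at once. Our lower bounds therefore apply to every Markov Logic Network, and to the stationary distribution of every Gibbs sampler run on the RDN. The paper makes three contributions.
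\begin{enumerate}
\item An exact consistency criterion, together with the order of the worst-case inconsistency (Theorem~\ref{thm:exact}). The criterion reveals exceptions to the characterization in \cite{Schulte}.
\item The optimal rate $n^{-d}$ for the average inconsistency in populations of size $n$, with a formula for $d$ (Theorem~\ref{thm:rate}). This is our main result. The lower bound comes from an averaged form of the odds-ratio identity.
\item A constant lower bound for autocorrelation models, which repeat a functor, including the running example of \cite{Schulte} (Theorem~\ref{thm:recursive}).
\end{enumerate}

\section{Relational Dependency Networks and Consistency}
We restate the construction of \cite{Schulte}, then define two measures of inconsistency.

\subsection{Templates and the Log-linear Proportion Equation}
A \defterm{template BN} is a Bayesian network with nodes $T=f(A_1,\ldots,A_k)$, where $f$ is a functor and the $A_j$ are distinct population variables. We write $\var(T)=\{A_1,\ldots,A_k\}$. Each node has finitely many values, at least two, and all parameters $\theta$ are positive. Some Boolean nodes are designated as \defterm{relationships}; all other nodes are \defterm{attributes}. Except in Theorem~\ref{thm:recursive}, each functor labels one node. For a family $F$, that is, a child together with its parents, let $\ell_F=\ln\theta(\text{child}\mid\text{parents})$.

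Variable $A$ ranges over $n_A$ individuals, where $2\le n\le n_A\le Kn$. A grounding $\sigma$ of $\var(T)$ gives a ground node $T\sigma$, called an \defterm{instance} of $T$. There are $N_T=\prod_{A\in\var(T)}n_A$ instances. A \defterm{world} $x$ assigns a value to every ground node. We write $x^{i\leftarrow t}$ for $x$ with node $i$ set to $t$, and $x_\gamma$ for the values that template nodes receive under a grounding $\gamma$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on the template BN, and not on the population sizes.

A relationship $R$ is a \defterm{filter} for $T$ if $\var(R)\not\subseteq\var(T)$. Let $i=T\sigma$, and let $F$ be a family containing $T$. An extension $\gamma$ of $\sigma$ to the variables of $F$ is \defterm{relevant} if all filters for $T$ in $F$ are true in $x_\gamma$. Let $r_{F,i}(x)$ be the fraction of extensions that are relevant, and let $h_{F,i}(x)$ be the mean of $\ell_F(x_\gamma)$ over the relevant extensions. If there are none, we take the mean over all extensions, with the filters read as true.

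\begin{definition}[after \cite{Schulte}]\label{def:rdn}
The Gibbs probabilities of the RDN are
\[
Q_i(t\mid x)\ \propto\ \exp\sum_{F\ni T}h_{F,i}(x^{i\leftarrow t}),\qquad i=T\sigma .
\]
\end{definition}

The proportions in \cite{Schulte} take the form $0/0$ on some queries. Definition~\ref{def:rdn} agrees with their equation on all other queries. We use two of its properties throughout. All Gibbs probabilities are at least some $\delta>0$ that depends only on the template BN. Neither $r_{F,i}(x)$ nor $Q_i(\cdot\mid x)$ depends on any instance of $T$.

\subsection{Measures of Inconsistency}
Let $X$ be a random world with an arbitrary distribution $P$. Let $\tau_i(x)$ be the total variation distance between $P(X_i=\cdot\mid x_{-i})$ and $Q_i(\cdot\mid x)$, and let
\[
\kappa_i=\E\,\mathrm{KL}\big(P(X_i=\cdot\mid X_{-i})\,\big\|\,Q_i(\cdot\mid X)\big).
\]
Thus $\kappa_i$ is the amount by which the expected conditional log-likelihood of $Q_i$ falls below that of the best predictor for $P$.

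\begin{definition}
Put
\[
\Delta(P)=\max_i\max_{x:P(x)>0}\tau_i(x),\qquad
\eps(P)=\sum_T\frac1{N_T}\sum_{i\text{ instance of }T}\kappa_i .
\]
The \defterm{worst-case inconsistency} is $\Delta=\inf_P\Delta(P)$. The \defterm{average inconsistency} is $\eps=\inf_P\eps(P)$. The RDN is \defterm{consistent} if $\Delta(P)=0$ for some $P$.
\end{definition}

The measure $\eps$ weights all predicates equally, like the likelihood metric in the experiments of \cite{Schulte}. Since $\eps(P)$ is continuous and $\eps(P)\le C\Delta(P)^2$, each measure vanishes exactly when the RDN is consistent.

\section{An Exact Consistency Characterization}
Inconsistency arises from pairs of nodes that influence each other unequally.

\begin{definition}
An ordered pair $(U,V)$ of template nodes is \defterm{visible} if $U$ and $V$ lie in a common family, $\var(U)\ne\var(V)$, and $U$ is not a filter for $V$.
\end{definition}

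The other nodes of the families common to $U$ and $V$ are the \defterm{context nodes}. A \defterm{context} $z$ assigns values to them, with all relationships true. Given values $t\ne t'$ of $U$ and $s\ne s'$ of $V$, put
\[
J_F(z)=\ell_F(t',s',z)-\ell_F(t,s',z)-\ell_F(t',s,z)+\ell_F(t,s,z),
\]
and let $J(z)$ be the sum of $J_F(z)$ over the common families. This is the conditional log odds ratio of $U$ and $V$ in the template BN. The pair is \defterm{coupled} if $J(z)\ne0$ for some values and some context. The parameters are \defterm{faithful} if every visible pair is coupled. Almost all parameters are faithful (Lemma~\ref{lem:generic}). For an edge whose ends have no common child, being coupled just says that the edge is not redundant in some context.

The \defterm{imbalance} of a visible pair is $|N_U-N_V|/(N_U+N_V)$ if both nodes are attributes, and $1$ otherwise. Let $\beta$ be the largest imbalance, with $\beta=0$ if no pair is visible. A template is \defterm{standard} if, in each family, every relationship has at least as many variables as every attribute. This covers all entity-relationship schemas with binary relationships, and all templates without relationships.

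\begin{theorem}\label{thm:exact}
Suppose that the parameters are faithful.
\begin{enumerate}
\item The RDN is consistent if and only if every visible pair consists of two attributes with equally many instances.
\item If the template is standard, then $c_K\beta\le\Delta\le C\beta$, where $c_K>0$ depends only on the template BN and $K$. If there are no relationships, $c_K$ does not depend on $K$.
\end{enumerate}
\end{theorem}

The criterion can be checked without grounding the template. All proofs are in the appendix.

\paragraph{Example.}
Rows 2 and 3 of Table~\ref{tab:examples} are consistent, although their edges join nodes with different variables. In row 2, no query makes the numbers of relevant groundings of the two nodes differ. In row 3, these numbers depend on the values of the two nodes themselves, whereas the argument in \cite{Schulte} holds them fixed. Row 3 is not an effect of our convention for $0/0$. Wherever the original equation is defined, it gives $S(b,c)=s$ the probability $\theta(s\mid\mathrm{true})$, and gives $R(a,b)=r$ a probability proportional to $\theta(r)\theta(\mathrm{true}\mid r)$. A product distribution has these conditionals.

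\begin{table}[t]
\centering
\caption{Inconsistency of a single non-redundant edge, by Theorems~\ref{thm:exact} and~\ref{thm:rate}. Here $U,V$ are attributes and $R,S$ are relationships. Populations have size $n$ unless stated otherwise.\label{tab:examples}}
\begin{tabular}{l@{\quad}l@{\qquad}c@{\qquad}c}
\hline
 & Template & $\Delta$ & $\eps$\\ \hline
1 & $U(A)\to V(A)$ & $0$ & $0$\\
2 & $U(A)\to V(B)$ & $0$ & $0$\\
3 & $R(A,B)\to S(B,C)$ & $0$ & $0$\\
4 & $U(A)\to V(B)$, with $n_B=2n$ & $\Theta(1)$ & $\Theta(1/n)$\\
5 & $U(A_1,\ldots,A_k)\to V(B_1,\ldots,B_{k+1})$ & $\Theta(1)$ & $\Theta(n^{-k})$\\
6 & $U(A)\to R(A,B)$ & $\Theta(1)$ & $\Theta(1)$\\ \hline
\end{tabular}
\end{table}

\section{The Inconsistency Exponent}
A joint distribution can give small probability to the queries on which it disagrees with the RDN. The average inconsistency may therefore tend to zero while the worst-case inconsistency stays constant.

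\subsection{Rates for Large Populations}
Assume that some pair is visible, since otherwise the RDN is consistent.

\begin{definition}
The \defterm{inconsistency exponent} of the template is
\[
d=\min\{\,|\var(U)\setminus\var(V)| : (U,V)\text{ is visible}\,\}.
\]
\end{definition}

Informally, an instance of $V$ responds to an average over $n^d$ instances of $U$, whose variance is of order $n^{-d}$. A joint distribution that ignores this fluctuation loses about $n^{-d}$. If it follows the fluctuation, the instances of $V$ reveal more about $U$ than the Gibbs probabilities of $U$ allow.

The lower bound requires that the interaction cannot be averaged away. Call a context node \defterm{inner} if its variables lie in $\var(U)\cup\var(V)$, and \defterm{outer} otherwise.

\begin{definition}\label{def:persistent}
A visible pair $(U,V)$ is \defterm{persistent} if there are values $t,t',s,s'$ and an assignment $z_0$ to the inner nodes, with relationships true, such that the following hold for every context $z$ extending $z_0$.
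\begin{enumerate}
\item $J(z)>0$.
\item Each common family that contains a filter for $V$ has $J_F(z)\ge0$. The sum of $J_F(z)$ over the remaining common families is also nonnegative.
\end{enumerate}
\end{definition}

If there is only one common family, or no common family contains a filter for $V$, then condition 2 follows from condition 1. If in addition there are no outer nodes, the pair is persistent exactly when it is coupled.

\begin{theorem}\label{thm:rate}
The average inconsistency has the following bounds.
\begin{enumerate}
\item For all parameters, $\eps\le Cn^{-d}$.
\item Let $(U,V)$ be persistent. There is a constant $\alpha>1$, depending only on the template BN, such that
\[
\eps\ \ge\ c\prod_{A\in\var(U)\setminus\var(V)}\frac1{n_A}
\qquad\text{whenever }N_V\ge\alpha N_U .
\]
If no common family contains a relationship, any $\alpha>1$ may be used, with $c$ depending on $\alpha$.
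\item Every standard structure has a nonempty open set of parameters at which the exponent $d$ is attained: for each of them there are positive integers $k_A$ such that $\eps=\Theta(n^{-d})$ when $n_A=k_An$.
\end{enumerate}
\end{theorem}

If $V$ has more variables than $U$ and $K$ is fixed, the condition $N_V\ge\alpha N_U$ holds for all large $n$. When each family has at most two variables, faithfulness alone gives a trichotomy.

\begin{corollary}\label{cor:two}
Suppose that each node has at least one variable, each relationship has two, and each family involves at most two. Let the parameters be faithful, let $K$ be fixed, and let $n\to\infty$.
\begin{enumerate}
\item If every edge joins nodes with the same variables, then $\eps=0$.
\item If some family contains a unary and a binary node, then $\eps=\Theta(1)$.
\item Otherwise $\eps=O(1/n)$. Moreover $\eps=\Theta(1/n)$ if some family contains nodes $U(A),V(B)$ with $n_B/n_A$ bounded away from $1$.
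\end{enumerate}
\end{corollary}

In general, persistence cannot be replaced by faithfulness, or by any other condition that holds for almost all parameters.

\begin{proposition}\label{prop:open}
There is a standard structure with $d=0$, and a nonempty open set of parameters for it, such that $\eps=O(1/n)$ when all populations have size $n$.
\end{proposition}

\subsection{Autocorrelation Models}
We now allow a functor to label several nodes. The ground nodes are the ground atoms, and any two populations are equal or disjoint. Each functor has a \defterm{main node} \cite{SchulteRec}, to which Definition~\ref{def:rdn} is applied. The sum defining $\eps(P)$ runs over main nodes.

\begin{theorem}\label{thm:recursive}
Let $V$ be a main node, and let $(U,V)$ be coupled with $\var(U)\subsetneq\var(V)$. Suppose that in each family containing $V$, no other node has the functor of $V$. Suppose also that each family containing $V$ and a node with the functor of $U$ has all its variables in $\var(V)$. Then $\eps\ge c>0$ for all large $n$.

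This remains true if the Gibbs probabilities of all functors other than that of $V$ are replaced by arbitrary conditional distributions bounded below by a positive constant, on which $c$ may depend.
\end{theorem}

\paragraph{Example.}
In the running example of \cite{Schulte}, the node $\mathit{gender}(A)$ has parents $\mathit{gender}(B)$ and $\mathit{Friend}(A,B)$. Take $U=\mathit{gender}(A)$ and $V=\mathit{Friend}(A,B)$. If the edge between them is not redundant, the RDN loses a constant amount of conditional log-likelihood on data from every distribution. The same holds if gender is predicted with an arithmetic mean of the BN parameters in place of the geometric mean.

\section{Related Work}
The closest result is the consistency characterization in the appendix of \cite{Schulte}. We take from it the idea of comparing the normalizers of two adjacent ground nodes through the odds-ratio identity that it attributes to Lowd \cite{Lowd2012}. We know of no earlier rates for the inconsistency of these networks.

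\emph{Compatible conditionals.} Consistency conditions in terms of odds ratios and closed loops are classical \cite{Besag1974,ArnoldPress,Slavkovic}, and Lemma~\ref{lem:loop} uses such a loop. Emerson \cite{Emerson} shows that compatibility of two positive conditionals given by circuits is co-NP-complete. Theorem~\ref{thm:exact} gives a direct test for a particular succinct class.

\emph{Near compatibility.} Minimizing a divergence from given conditionals goes back at least to Arnold and Gokhale \cite{ArnoldGokhale}; Mur\'e \cite{Mure} studies a quadratic criterion. Up to normalization, $\eps(P)$ is the quantity that Takabatake and Akaho \cite{Takabatake} call the FC-limit. They use it to bound the divergence between the conditionals of $P$ and those of the stationary distribution of the sampler. Our results concern how small this quantity can be.

\emph{Population size and mean fields.} The effect of scaling weights by population size has been studied for Markov Logic Networks \cite{Mittal} and for relational logistic regression \cite{Weitkamper}. Those models define a joint distribution by construction. Our upper bound uses a distribution of the structured mean-field type \cite{SaulJordan}. The second-moment argument in Lemma~\ref{lem:moment} is in the style of Chatterjee \cite{Chatterjee}, who works with the exact conditionals of a Gibbs measure.

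\section{Conclusion and Future Work}
We have turned the consistency characterization for the log-linear proportion equation into a quantitative one. For standard templates, the worst-case inconsistency is governed by the imbalance $\beta$. The best rate that the structure guarantees for the average inconsistency is $n^{-d}$, and every nonnegative integer occurs as $d$.

Two questions remain open. (1) We have not determined the rate at every parameter value outside the conditions of Theorem~\ref{thm:rate}. Proposition~\ref{prop:open} shows that it can be faster than $n^{-d}$ on an open set. (2) For repeated functors we have proved only Theorem~\ref{thm:recursive}, and a general formula for the exponent is still to be found.

\section*{Appendix: Proofs of the Inconsistency Bounds}
After some preliminaries we treat the worst case. We then construct a distribution with small average error, and prove an inequality that limits the average error of every distribution. Theorem~\ref{thm:rate} follows from these two steps. The last part proves the remaining statements.

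\subsection*{A.1\quad Preliminaries}
If $|g-g'|\le\eta$ everywhere, then the distributions $\nu\propto e^g$ and $\nu'\propto e^{g'}$ satisfy
\begin{equation}\label{eq:logit}
\mathrm{KL}(\nu\|\nu')\le\eta^2/2,\qquad \mathrm{TV}(\nu,\nu')\le\eta/2,
\end{equation}
by Hoeffding's lemma and Pinsker's inequality. For a ground node $i$ with two chosen values $t,t'$, let
\[
\lambda_i(x)=\ln\frac{Q_i(t'\mid x)}{Q_i(t\mid x)},\qquad\text{so that }|\lambda_i|\le\ln(1/\delta).
\]
The chosen values are always $t,t'$ for nodes called $u$, and $s,s'$ for nodes called $v$. A \defterm{type} is a set $S$ of the form $\var(T)$. For a grounding $\sigma$ of $S$, the \defterm{cell} $(S,\sigma)$ consists of all ground nodes $T\sigma$ with $\var(T)=S$.

\begin{lemma}\label{lem:generic}
Every visible pair is persistent on a nonempty open set of parameters. Almost all parameters are faithful.
\end{lemma}

\begin{proof}
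Fix $t,t',s,s'$. We choose the table of each common family so that $J_F(z)>0$ for all $z$. If the child is $V$, make it uniform when $U=t$, and make $s'$ more likely than $s$ when $U=t'$. The case of child $U$ is symmetric. Otherwise let the child have $k$ values $w$, and choose numbers $0<|e_w|<1$ with sum zero. Give $w$ probability $(1+e_w)/k$ at $(t,s')$, probability $(1-e_w)/k$ at $(t',s)$, and probability $1/k$ elsewhere. Then $J_F=-\ln(1-e_w^2)>0$.

These strict inequalities hold on an open set, and they imply persistence. For a fixed context, $J(z)$ is thus a nonzero analytic function on the connected parameter space. Its zero set has measure zero. \qed
\end{proof}

\subsection*{A.2\quad Worst-case Inconsistency}

\begin{lemma}\label{lem:potential}
For all parameters there is a distribution $P$ with $\Delta(P)\le C\beta$.
\end{lemma}

\begin{proof}
We may assume $\beta<1$, so that all visible pairs consist of attributes. We define a potential $\Phi_F$ for each family and take $P\propto\exp\sum_F\Phi_F$.

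Suppose that $F$ contains no visible pair. For $T\in F$, every node of $F$ of another type is then a filter for $T$. So for an instance $i$ of $T$, the function $h_{F,i}$ depends only on the cell of $i$. It is the same function for all instances of nodes of $F$ in that cell. Let $\Phi_F$ be the sum of these functions, one for each cell whose type occurs in $F$. Then $\Phi_F-h_{F,i}$ does not depend on $x_i$.

Suppose that $F$ contains a visible pair $(U,V)$. Then $F$ contains no relationship $R$, because otherwise $(U,R)$ or $(V,R)$ would be visible. Put $N_F=\min_{T\in F}N_T$, and let $\Phi_F$ be $N_F$ times the mean of $\ell_F(x_\gamma)$ over all groundings of $F$. For an instance $i$ of $T\in F$, the function $\Phi_F-(N_F/N_T)h_{F,i}$ does not depend on $x_i$. Also $0\le1-N_F/N_T\le2\beta$. The lemma now follows from \eqref{eq:logit}. \qed
\end{proof}

For the lower bound we change whole predicates at a time, so that small violations of the odds-ratio identity add up.

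\begin{lemma}\label{lem:loop}
Let $(U,V)$ be visible and coupled. If $(V,U)$ is also visible, then $\Delta\ge c|N_U-N_V|/(N_U+N_V)$. Otherwise $\Delta\ge cN_V/(N_U+N_V)$.
\end{lemma}

\begin{proof}
It suffices to consider $P$ with $\Delta(P)\le\delta/2$. All conditional probabilities of $P$ are then at least $\delta/2$, so every world has positive probability. Moving a node $i$ from its first chosen value to its second changes $\ln P$ by $\lambda_i$, up to an error of at most $4\Delta(P)/\delta$.

Choose values and a context $z$ with $J(z)\ne0$. For each template node other than $U,V$, give all its instances one value, in agreement with $z$ and with all relationships true. Let $\cU$ be the set of instances of $U$. If $(V,U)$ is visible, let $\cV$ be the set of instances of $V$. Otherwise $V$ is a filter for $U$. In that case choose $A\in\var(V)\setminus\var(U)$ and an individual $a_0$. Set the instances of $V$ with $A=a_0$ to true, and let $\cV$ consist of the others, so that $|\cV|\ge N_V/2$.

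Start with $\cU$ at $t$ and $\cV$ at $s$. One node at a time, move $\cU$ to $t'$, then $\cV$ to $s'$, then $\cU$ back to $t$, and then $\cV$ back to $s$. The changes of $\ln P$ sum to zero. Since $\lambda_u$ does not depend on $x_\cU$, nor $\lambda_v$ on $x_\cV$, we obtain
\begin{multline*}
\Big|\sum_{v\in\cV}\big[\lambda_v(\cU=t')-\lambda_v(\cU=t)\big]
-\sum_{u\in\cU}\big[\lambda_u(\cV=s')-\lambda_u(\cV=s)\big]\Big|\\
\le 8(N_U+N_V)\Delta(P)/\delta .
\end{multline*}
Each bracket in the first sum equals $J(z)$. If $(V,U)$ is visible, so does each bracket in the second sum. Otherwise $V$ is true in every grounding of a common family that is relevant for $u$, and the second sum vanishes. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:exact}.}
Lemma~\ref{lem:potential} gives the upper bound, and gives consistency when $\beta=0$. Let $\beta>0$, and apply Lemma~\ref{lem:loop} to a pair $(U,V)$ with imbalance $\beta$. There are three cases.

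If both nodes are attributes, then $(V,U)$ is visible and $\Delta\ge c\beta$. If $(V,U)$ is visible and one node is a relationship, then its variables form a proper subset of those of the other. So $N_U$ and $N_V$ differ by a factor of at least $2$, and $\Delta\ge c/3$. If $(V,U)$ is not visible, then $\Delta\ge cN_V/(N_U+N_V)>0$. This proves part 1.

In the last case $V$ is a relationship, and either $U$ is an attribute or $\var(U)\subsetneq\var(V)$. In a standard template this gives $|\var(U)|\le|\var(V)|$, hence $N_U\le K^{|\var(U)|}N_V$. Part 2 follows. \qed

\subsection*{A.3\quad A Distribution with Small Average Error}

\begin{lemma}\label{lem:upper}
For all parameters there is a distribution $P$ with independent cells and $\eps(P)\le Cn^{-d}$.
\end{lemma}

\begin{proof}
Since $\kappa_i\le\ln(1/\delta)$, we may assume $d\ge1$. Then no two types in a family are strictly nested. So the filters in $F$ for a node of type $S$ are exactly the relationships in $F$ of other types. For the nodes of the cell $(S,\sigma)$ we may write $h_{F,i}(x)=h_{F,\sigma}(y;x)$, where $y$ is the value of the cell and $x$ enters only through cells of other types.

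Let $\mu=(\mu_S)$ give a positive distribution of cell values for each type. For a family $F$ in which type $S$ occurs, define
\[
\bar h_{F,S}(y)=\E\big[\ell_F(y,Y)\ \big|\ \text{all relationships in $F$ of types other than $S$ are true}\big],
\]
where $Y$ has independent components $Y_{S'}\sim\mu_{S'}$ for $S'\ne S$. Map $\mu$ to the tuple of distributions proportional to $\exp\sum_F\bar h_{F,S}$. Since the $\ell_F$ are bounded, all probabilities in the image are at least some $\delta'>0$. The map is continuous on the compact convex set of tuples with all probabilities at least $\delta'$. By Brouwer's theorem it has a fixed point $\mu$. Under $P$, let the cells be independent, with law $\mu_S$ for type $S$.

A family that does not contain $T$ contributes a term that is constant in the value of $T$. So by \eqref{eq:logit} it suffices to prove, for each $F,S,\sigma,y$, that
\begin{equation}\label{eq:variance}
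\E\big(h_{F,\sigma}(y;X)-\bar h_{F,S}(y)\big)^2\le Cn^{-d}.
\end{equation}
For an extension $\gamma$ of $\sigma$, let $\rho_\gamma$ indicate that $\gamma$ is relevant, and put
\[
g_\gamma=\rho_\gamma\big(\ell_F(y,X_\gamma)-\bar h_{F,S}(y)\big).
\]
Then $\E g_\gamma=0$. Let $r$ and $g$ be the means of $\rho_\gamma$ and $g_\gamma$ over $\gamma$. When $r>0$, the difference in \eqref{eq:variance} equals $g/r$.

Consider two extensions $\gamma,\gamma'$ that do not agree on $\var(W)$ for any attribute $W\in F$ of type other than $S$. The cells shared by $g_\gamma$ and $g_{\gamma'}$ then enter these functions only through filters. Given the shared cells, $g_\gamma$ and $g_{\gamma'}$ are independent. The conditional mean of $g_\gamma$ is a constant times the indicator that all shared filters are true, and the constant is zero because $\E g_\gamma=0$. Hence $\E g_\gamma g_{\gamma'}=0$.

Each attribute $W$ as above forms a visible pair with any node of type $S$ in $F$, so $|\var(W)\setminus S|\ge d$. Two random extensions therefore agree on $\var(W)$ with probability at most $n^{-d}$. It follows that $\E g^2\le Cn^{-d}$.

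It remains to control the denominator. We have $\E r\ge(\delta')^{|F|}$. For each type $S'\ne S$ in $F$, there are $m_{S'}\ge n$ cells compatible with $\sigma$, and each changes $r$ by at most $1/m_{S'}$. McDiarmid's inequality \cite{McDiarmid} states that if the $j$th of several independent arguments changes $r$ by at most $c_j$, then $P(r\le\E r-\eta)\le\exp(-2\eta^2/\sum_jc_j^2)$. Here $\sum_jc_j^2\le|F|/n$, so $P(r\le\E r/2)\le e^{-cn}$. The difference in \eqref{eq:variance} is bounded, so its mean square is at most $C\E g^2+Ce^{-cn}\le Cn^{-d}$. \qed
\end{proof}

\subsection*{A.4\quad An Averaged Form of Lowd's Equation}
In this part, $Q$ is any finite dependency network with probabilities at least $\delta$, and $P$ is any distribution. Constants depend only on $\delta$ and on the number $B$ in the statements. We write $\|\cdot\|$ for the $L^2(P)$ norm, and $\kappa_\cV$ for the mean of $\kappa_v$ over $v\in\cV$. By Pinsker's inequality, $\E\tau_i^2\le\kappa_i$.

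\begin{lemma}\label{lem:energy}
An event that prescribes values for nodes $i_1,\ldots,i_k$, without conflict, has probability at least $\delta^k-\sum_j\sqrt{\kappa_{i_j}}$.
\end{lemma}

\begin{proof}
If an event $G$ does not involve $i$, then $P(G,X_i=t)\ge\E[\ind_G(\delta-\tau_i)]\ge\delta P(G)-\sqrt{\kappa_i}$. Remove repeated nodes and use induction. \qed
\end{proof}

The \defterm{residual} of a node $i$ with chosen values $t,t'$ is
\[
\xi_i(x)=\ind[x_i=t']\,e^{-\lambda_i(x)}-\ind[x_i=t].
\]
It satisfies $|\xi_i|\le1/\delta$, and it has mean zero when $x_i$ is drawn from $Q_i$. Hence $|\E[\xi_i\mid X_{-i}]|\le2\tau_i/\delta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stein}
|\E\,\xi_iG|\le C\sqrt{\kappa_i}\,\|G\|\qquad\text{if $G$ does not depend on $x_i$.}
\end{equation}

The next lemma shows that sums of residuals are small, even after one node is forced to a given value.

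\begin{lemma}\label{lem:moment}
Let $|\cV|=q$ and $H=\sum_{v\in\cV}w_v\xi_v$, where $w_v(x)\in[0,1]$ does not depend on $x_v$. Suppose that changing one node of $\cV$ changes $H$ by at most $B$. Then for any node $u$ and any value $t$,
\[
\|H(X^{u\leftarrow t})\|\le C\big(\sqrt q+q\sqrt{\kappa_\cV}+q\sqrt{\kappa_u}\big).
\]
\end{lemma}

\begin{proof}
In $\E[w_v\xi_vH]$, replace $H$ by $H(X^{v\leftarrow s})$, at a cost of at most $B/\delta$, and apply \eqref{eq:stein}. Summing over $v$ and using $\kappa_v\le\ln(1/\delta)$ gives
\[
\|H\|^2\le Cq\sqrt{\kappa_\cV}\,\|H\|+Cq .
\]
So $\|H\|\le C(\sqrt q+q\sqrt{\kappa_\cV})$. On the event $\tau_u\le\delta/2$ we have $P(X_u=t\mid X_{-u})\ge\delta/2$. The complement has probability at most $4\kappa_u/\delta^2$, and $|H|\le q/\delta$ everywhere. Therefore $\|H(X^{u\leftarrow t})\|^2\le(2/\delta)\|H\|^2+Cq^2\kappa_u$. \qed
\end{proof}

For two ground nodes $u,v$, the network supplies two log odds ratios:
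\[
a_{uv}=\lambda_v(x^{u\leftarrow t'})-\lambda_v(x^{u\leftarrow t}),\qquad
b_{uv}=\lambda_u(x^{v\leftarrow s'})-\lambda_u(x^{v\leftarrow s}).
\]
Neither depends on $x_u$ or $x_v$. Lowd's equation says that $a_{uv}=b_{uv}$ in a consistent network. The following lemma bounds a sum of violations by the average error of $P$. Put $I_u=\ind[x_u=t]$ and $I_v=\ind[x_v=s]$.

\begin{lemma}\label{lem:lowd}
Let $\cU,\cV$ be disjoint sets of ground nodes of sizes $1\le p\le q$, and let $w_{uv}(x)\in[0,1]$. Suppose that for all $u\in\cU$ and $v\in\cV$:
\begin{enumerate}
\item $\lambda_u$ does not depend on $x_\cU$, and $\lambda_v$ does not depend on $x_\cV$;
\item $w_{uv}$ does not depend on $x_\cU$ or $x_v$, and changing one node of $\cV$ changes it by at most $B/q$;
\item $\sum_{u'\in\cU}w_{u'v}|a_{u'v}|\le B$ and $\sum_{v'\in\cV}w_{uv'}|b_{uv'}|\le B$ in every world.
\end{enumerate}
Then, with $\kappa=\kappa_\cU+\kappa_\cV$,
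\begin{equation}\label{eq:lowd}
\Big|\frac1q\sum_{u,v}\E\big[w_{uv}I_uI_v\,(e^{-b_{uv}}-e^{-a_{uv}})\big]\Big|
\le C\big(\sqrt{p\kappa}+p\kappa\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $a=a_{uv}$ and $b=b_{uv}$. In every world,
\begin{equation}\label{eq:identity}
\begin{split}
I_uI_v(e^{-b}-e^{-a})={}&\xi_u(x)\big[\xi_v(x^{u\leftarrow t'})-I_v(e^{-b}-1)\big]\\
&-\xi_v(x)\big[\xi_u(x^{v\leftarrow s'})-I_u(e^{-a}-1)\big].
\end{split}
\end{equation}
Indeed, both sides vanish unless $x_u\in\{t,t'\}$ and $x_v\in\{s,s'\}$. Put $L=e^{-\lambda_u(x^{v\leftarrow s})}$ and $M=e^{-\lambda_v(x^{u\leftarrow t})}$. At $(x_u,x_v)=(t,s)$, the two products on the right are $e^{-b}$ and $e^{-a}$. At $(t',s)$ both are $-Le^{-b}$. At $(t,s')$ both are $-Me^{-a}$. At $(t',s')$ both are $LMe^{-a-b}$.

Multiply \eqref{eq:identity} by $w_{uv}$, sum, and take expectations. The first bracket does not depend on $x_u$, and the second does not depend on $x_v$, so \eqref{eq:stein} applies to each term. By conditions 1 and 2, the function $H_u=\sum_vw_{uv}\xi_v$ satisfies the hypothesis of Lemma~\ref{lem:moment}, with bound $(B+2)/\delta$. Hence
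\begin{align*}
\sum_u\big|\E\,\xi_uH_u(X^{u\leftarrow t'})\big|
&\le C\sum_u\sqrt{\kappa_u}\big(\sqrt q+q\sqrt{\kappa_\cV}+q\sqrt{\kappa_u}\big)\\
&\le C\big(p\sqrt{q\kappa}+pq\kappa\big).
\end{align*}
The same argument for $H'_v=\sum_uw_{uv}\xi_u$ gives
\[
\sum_v\big|\E\,\xi_vH'_v(X^{v\leftarrow s'})\big|\le C\big(q\sqrt{p\kappa}+pq\kappa\big).
\]
Since $|a|,|b|\le2\ln(1/\delta)$, we have $|e^{-a}-1|\le C|a|$ and $|e^{-b}-1|\le C|b|$. By condition 3 and \eqref{eq:stein}, the two remaining terms contribute at most $C(p+q)\sqrt\kappa$. Divide by $q$ and use $p\le q$. \qed
\end{proof}

\subsection*{A.5\quad Proof of the Rate Theorem}
Part 1 of Theorem~\ref{thm:rate} is Lemma~\ref{lem:upper}. For part 2, take $t,t',s,s',z_0$ from Definition~\ref{def:persistent}, and let $P$ be arbitrary. Exchanging both $t,t'$ and $s,s'$ leaves every $J_F$ unchanged. So if $V$ is a relationship, we may assume that $s$ is true.

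Fix a grounding $\sigma$ of $\var(U)\cap\var(V)$. Let $\cU$ and $\cV$ be the instances of $U$ and $V$ that extend $\sigma$. Their sizes are
\[
p=\prod_{A\in\var(U)\setminus\var(V)}n_A,\qquad q=pN_V/N_U\ge\alpha p .
\]
A pair $(u,v)$ determines a grounding of $\var(U)\cup\var(V)$, and so an instance of each inner node. Let $Z_{uv}$ indicate that these instances have the values $z_0$. Below, $F$ ranges over the common families. Define
\[
w_{uv}(x)=Z_{uv}(x)\prod_Fr_{F,u}(x^{v\leftarrow s}).
\]

\paragraph{The hypotheses of Lemma~\ref{lem:lowd}.}
Condition 1 was noted after Definition~\ref{def:rdn}. A fraction $1/q$ of the groundings of $F$ that extend $u$ send $V$ to any given node of $\cV$. So that node changes $r_{F,u}$ by at most $1/q$, which gives condition 2.

Since $U$ is not a filter for $V$, the mean $h_{F,v}$ runs over a set of groundings that does not depend on $x_\cU$ or $x_v$. Each of these groundings involves one node of $\cU$. Hence $\sum_u|a_{uv}|\le C$.

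Next, let $r,h$ be the values of $r_{F,u},h_{F,u}$ at $x^{v\leftarrow s}$, and let $r',h'$ be their values at $x^{v\leftarrow s'}$. The product $rh$ is the mean, over all extensions, of $\ell_F$ times the indicator of relevance. So $|r'h'-rh|\le C/q$, and
\[
r|h'-h|=|(r'h'-rh)-(r'-r)h'|\le C/q .
\]
Applying this with $x_u=t$ and with $x_u=t'$ gives
\begin{equation}\label{eq:b}
w_{uv}|b_{uv}|\le C/q,
\end{equation}
which completes condition 3.

\paragraph{The influence of $u$ on $v$.}
Suppose that $Z_{uv}=1$. Let $\gamma$ be a uniformly random extension of the grounding $(u,v)$ to all variables of the common families. Let $\rho_F(\gamma)$ indicate that all filters for $V$ in $F$ are true. If $r_{F,v}>0$, then $F$ contributes
\[
\frac{\E_\gamma[\rho_F(\gamma)J_F(x_\gamma)]}{p\,r_{F,v}}
\]
to $a_{uv}$. If $F$ has no filter for $V$, then $\rho_F=r_{F,v}=1$. If $F$ has such a filter, then $\rho_FJ_F\ge0$ by persistence. In either case the contribution is at least $\E_\gamma[\rho_FJ_F]/p$. This also holds if $r_{F,v}=0$: then $\rho_F=0$, and the contribution is nonnegative because the filters are read as true.

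Every outer relationship is a filter for $V$, so the families without such a filter contain no outer relationship. Persistence therefore shows that $\sum_F\rho_FJ_F\ge0$ for every $\gamma$. When all outer relationships are true in $x_\gamma$, this sum equals $J(x_\gamma)\ge c$. Let $\pi_{uv}(x)$ be the probability of that event over $\gamma$. We have shown that
\begin{equation}\label{eq:a}
a_{uv}\ge c\,\pi_{uv}/p\qquad\text{whenever }w_{uv}>0 .
\end{equation}

\paragraph{The total weight.}
Now choose $\sigma,u,v$ uniformly at random, and include this choice in $\E$. Each factor $r_{F,u}$, and the factor $\pi_{uv}$, is the probability that certain relationships are true under a random grounding. Choose these groundings independently. Then $\E[w_{uv}I_uI_v\pi_{uv}]$ is the probability of an event that prescribes values for at most $k$ ground nodes, where $k$ depends only on the structure.

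The prescriptions do not conflict. The node $U$ and each attribute are used at most once, and all other nodes used are required to be true. Each ground node used is uniformly distributed over the instances of its template node. Lemma~\ref{lem:energy} and Jensen's inequality give
\begin{equation}\label{eq:mass}
\E[w_{uv}I_uI_v\pi_{uv}]\ge\delta^k-k\sqrt{\eps(P)} .
\end{equation}

\paragraph{Conclusion of part 2.}
Let $\Gamma$ be the mean over $\sigma$ of the quantity inside the absolute value in \eqref{eq:lowd}. The mean of $\kappa$ over $\sigma$ is at most $\eps(P)$. So Lemma~\ref{lem:lowd} gives
\begin{equation}\label{eq:Gamma}
\Gamma\le C\big(\sqrt{p\,\eps(P)}+p\,\eps(P)\big).
\end{equation}
For bounded $a\ge0$ and bounded $b$, we have $e^{-b}-e^{-a}\ge ca-C|b|$. By \eqref{eq:b}, \eqref{eq:a} and \eqref{eq:mass},
\[
\Gamma\ge c\big(\delta^k-k\sqrt{\eps(P)}\big)-Cp/q .
\]
For a large enough constant $\alpha$, this yields $\Gamma\ge c-C\sqrt{\eps(P)}$.

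If the common families contain no relationships, all groundings are relevant, and $b_{uv}=(p/q)a_{uv}$. Whenever $w_{uv}>0$ we then have $e^{-b_{uv}}-e^{-a_{uv}}\ge\delta^2(1-1/\alpha)a_{uv}$. So $\Gamma\ge c-C\sqrt{\eps(P)}$ holds for every $\alpha>1$, with $c$ depending on $\alpha$.

In both cases, comparison with \eqref{eq:Gamma} gives $c\le C\big(\sqrt{p\,\eps(P)}+p\,\eps(P)\big)$. Hence $\eps(P)\ge c/p$, as required.

\paragraph{Part 3.}
Choose a visible pair with $|\var(U)\setminus\var(V)|=d$. We claim that $|\var(V)|\ge|\var(U)|$. Otherwise $\var(U)\not\subseteq\var(V)$, so $U$ is an attribute. As the template is standard, $V$ is then an attribute too. So $(V,U)$ is visible with $|\var(V)\setminus\var(U)|<d$, a contradiction.

By Lemma~\ref{lem:generic}, the pair is persistent on a nonempty open set of parameters. Take $k_A=\lceil\alpha\rceil$ for one variable $A\in\var(V)\setminus\var(U)$, and $k_A=1$ for all others. Then $N_V\ge\alpha N_U$ and $p=n^d$. Parts 1 and 2 give $\eps=\Theta(n^{-d})$. \qed

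\paragraph{Proof of Corollary~\ref{cor:two}.}
In case 1 no pair is visible, and Lemma~\ref{lem:potential} applies. In case 2 there is a coupled pair with $\var(U)=\{A\}$ and $\var(V)=\{A,B\}$. Its common families contain no outer nodes and no filters for $V$, so it is persistent. Also $N_V/N_U\ge n$. In case 3 every visible pair has the form $U(A),V(B)$, so $d=1$. Its common families contain no outer nodes and no relationships, so it is persistent in both orders. Theorem~\ref{thm:rate} now gives cases 2 and 3. \qed

\subsection*{A.6\quad Autocorrelation and the Need for Persistence}

\paragraph{Proof of Theorem~\ref{thm:recursive}.}
Choose values and a context $z$ with $J(z)\ne0$. Call a grounding injective if it gives distinct individuals to distinct variables. Fix an injective grounding $\sigma$ of $\var(U)$, and let $u=U\sigma$. Let $\cV$ consist of the instances of $V$ under injective extensions of $\sigma$. Its size $q$ does not depend on $\sigma$ and tends to infinity with $n$.

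For $v\in\cV$, let $w_v$ indicate that the context nodes have the values $z$ under the grounding of $v$. An injective grounding sends distinct template nodes to distinct atoms. By the hypotheses, $w_v$ therefore depends on neither $x_u$ nor $x_\cV$, and $\lambda_v$ does not depend on $x_\cV$. Moreover $a_{uv}=J(z)$ whenever $w_v=1$. So Lemma~\ref{lem:moment} applies to $H=\sum_vw_v\xi_v$, and
\[
H(x^{u\leftarrow t})-H(x^{u\leftarrow t'})
=(1-e^{-J(z)})\sum_vw_v\,\ind[x_v=s']\,e^{-\lambda_v(x^{u\leftarrow t})}.
\]
The absolute value of the right side is at least $c\sum_vw_v\ind[x_v=s']$.

Take absolute values and expectations, divide by $q$, and average over $\sigma$. For large $n$, at least half of all groundings of $\var(V)$ are injective. So for each node involved, the mean of $\kappa_i$ under a random injective grounding is at most $2\eps(P)$. Lemmas~\ref{lem:energy} and~\ref{lem:moment} give, for a constant $k$,
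\[
c\big(\delta^k-k\sqrt{2\eps(P)}\big)\le C\big(q^{-1/2}+\sqrt{\eps(P)}\big).
\]
Hence $\eps(P)\ge c$ for large $n$. For functors other than that of $V$, we used only the lower bound $\delta$ on the Gibbs probabilities. \qed

\paragraph{Proof of Proposition~\ref{prop:open}.}
Consider four attributes with values $\pm1$ and edges
\[
g(A,C)\leftarrow f(A,B)\rightarrow V(D,E)\leftarrow U(D).
\]
The pair $(U,V)$ gives $d=0$. Let $\theta_0$ have uniform roots, $\theta_0(g\mid f)\propto e^{2fg}$ and $\theta_0(V\mid U,f)\propto e^{UVf}$. We show that $\eps=O(1/n)$ for all $\theta$ near $\theta_0$.

Let $\ell(t,s,m)$ be the affine extension of $\ln\theta(V=s\mid U=t,f=m)$ to $m\in[-1,1]$. Its double difference in $(t,s)$ is affine in $m$, and equals $4m$ at $\theta_0$. For $\theta$ near $\theta_0$, it has a root $m^*$ near $0$. So $\ell(t,s,m^*)=\ell_1(t)+\ell_2(s)$ for some functions $\ell_1,\ell_2$. Put $\mu_U(t)\propto\theta(t)e^{\ell_1(t)}$ and $\mu_V(s)\propto e^{\ell_2(s)}$. Both tend to the uniform distribution as $\theta\to\theta_0$.

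Let $\phi(m)$ be the mean of $g(a,c)$ under its Gibbs probability when the row $f(a,\cdot)$ has mean $m$. Let $\psi(m)$ be the mean of $f(a,b)$ under its Gibbs probability when the row $g(a,\cdot)$ has mean $m$ and the $(U,V)$ configurations have proportions $\mu_U\otimes\mu_V$. The defining formulas make sense for all $m\in[-1,1]$, and are jointly continuous in $m$ and $\theta$. At $\theta_0$ both functions equal $\tanh(2m)$, and $\tanh(2\tanh1)>0.9$. So for $\theta$ near $\theta_0$, the map $\psi\circ\phi$ sends each of $[1/2,1]$ and $[-1,-1/2]$ into itself. It has fixed points $m_+$ and $m_-$ in these intervals, and $m_-<m^*<m_+$.

Choose $m_a\in\{m_-,m_+\}$ for each individual $a$, so that the $m_a$ have mean $m^*+O(1/n)$. Under $P$, let all ground nodes be independent. Give $f(a,b)$ mean $m_a$ and $g(a,c)$ mean $\phi(m_a)$, and give the instances of $U$ and $V$ the laws $\mu_U$ and $\mu_V$. Then, up to mean square errors $O(1/n)$, the row means of $f$ and $g$ are $m_a$ and $\phi(m_a)$, the overall mean of $f$ is $m^*$, and the $(U,V)$ proportions are $\mu_U\otimes\mu_V$. At these values each Gibbs probability equals the law of its node under $P$. The exponents in Definition~\ref{def:rdn} are Lipschitz functions of these quantities, so \eqref{eq:logit} gives $\eps(P)=O(1/n)$. \qed

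\begin{thebibliography}{17}

\bibitem{ArnoldGokhale}
B.C. Arnold and D.V. Gokhale. Distributions most nearly compatible with given families of conditional distributions. \emph{Test}, 7:377--390, 1998.

\bibitem{ArnoldPress}
B.C. Arnold and S.J. Press. Compatible conditional distributions. \emph{Journal of the American Statistical Association}, 84:152--156, 1989.

\bibitem{Besag1974}
J. Besag. Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society B}, 36:192--236, 1974.

\bibitem{Chatterjee}
S. Chatterjee. Estimation in spin glasses: a first step. \emph{Annals of Statistics}, 35:1931--1946, 2007.

\bibitem{Emerson}
G. Emerson. On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120, 2026.

\bibitem{Heckerman2000}
D. Heckerman, D.M. Chickering, C. Meek, R. Rounthwaite, and C. Kadie. Dependency networks for inference, collaborative filtering, and data visualization. \emph{Journal of Machine Learning Research}, 1:49--75, 2000.

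\bibitem{Lowd2012}
D. Lowd. Closed-form learning of Markov networks from dependency networks. In \emph{UAI}, 2012. arXiv:1210.4896.

\bibitem{McDiarmid}
C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Mittal}
H. Mittal, A. Bhardwaj, V. Gogate, and P. Singla. Domain aware Markov logic networks. arXiv:1807.01082, 2018.

\bibitem{Mure}
J. Mur\'e. Optimal compromise between incompatible conditional probability distributions, with application to Objective Bayesian Kriging. \emph{ESAIM: Probability and Statistics}, 23:271--309, 2019.

\bibitem{Neville2007}
J. Neville and D. Jensen. Relational dependency networks. \emph{Journal of Machine Learning Research}, 8:653--692, 2007.

\bibitem{SaulJordan}
L.K. Saul and M.I. Jordan. Exploiting tractable substructures in intractable networks. In \emph{Advances in Neural Information Processing Systems 8}, 1996.

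\bibitem{SchulteRec}
O. Schulte, H. Khosravi, and T. Man. Learning directed relational models with recursive dependencies. \emph{Machine Learning}, 89:299--316, 2012.

\bibitem{Schulte}
O. Schulte, Z. Qian, A.E. Kirkpatrick, X. Yin, and Y. Sun. Fast learning of relational dependency networks. arXiv:1410.7835, 2014. Journal version in \emph{Machine Learning}, 2016, doi:10.1007/s10994-016-5557-9. References here are to the arXiv version.

\bibitem{Slavkovic}
A.B. Slavkovic and S. Sullivant. The space of compatible full conditionals is a unimodular toric variety. \emph{Journal of Symbolic Computation}, 41:196--209, 2006.

\bibitem{Takabatake}
K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2604.01117, 2026.

\bibitem{Weitkamper}
F. Weitk\"amper. Scaling the weight parameters in Markov logic networks and relational logistic regression models. arXiv:2103.15140, 2021.

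\end{thebibliography}
\end{document}
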